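# A Short Convergence Proof for the Kaczmarz Method with Simple Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially randomized Kaczmarz method with simple random sampling (PRKS) draws a set of equations, screens it with a Z-test, and projects onto the farthest sampled hyperplane. Jiang, Wu and Jiang [arXiv:2011.14693] derived a two-step convergence bound for it by applying a law of large numbers to the sampled residuals and row norms. We show that no limit theorem is needed. First, we obtain their bound, under weaker hypotheses, by summing the selection rule over the sample and taking one expectation. Second, we show that the weaker hypotheses always hold with explicit constants: one is linearity of expectation, and the other is the acceptance condition of the Z-test. Third, a separate estimate shows that the loss due to sampling vanishes for large systems with no dominant row. An example shows that our two-step bound is attained, and that a stricter reading of the original statement is false.

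**Key words.** Kaczmarz method, greedy row selection, simple random sampling, Z-test, large linear systems.

**AMS subject classifications.** 65F10, 68W20.

## 1. Introduction

Consider a consistent linear system

$$A\mathbf x=\mathbf b,\qquad A\in\mathbb C^{m\times n},\quad m\ge n, \tag{1.1}$$

where $A$ has full column rank and nonzero rows $A_{(1)},\dots,A_{(m)}$. A step of the Kaczmarz method [6] chooses a working row $i_k$ and sets

$$\mathbf x_{k+1}=\mathbf x_k+\frac{\mathbf b_{(i_k)}-A_{(i_k)}\mathbf x_k}{\|A_{(i_k)}\|_2^2}\,A_{(i_k)}^H. \tag{1.2}$$

Many rules for choosing $i_k$ have been studied. Strohmer and Vershynin [11] proved linear convergence in expectation for a random choice, and Bai and Wu [1] improved the rate by favoring large residuals. The rule that takes the farthest hyperplane was analyzed by Nutini et al. [10] and by Du and Gao [3]. Su et al. [12] gave a short deterministic analysis of the greedy randomized method.

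Greedy rules inspect every residual, so it is natural to apply them to a sample of the rows. De Loera, Haddock and Needell [2] analyzed such a method for normalized rows by means of order statistics; see also [9]. Haddock and Ma [4] sharpened that analysis and allowed unequal row norms. The PRKS method of Jiang, Wu and Jiang [5] adds a Z-test on the sampled row norms. Their main result [5, Theorem 3.4] says that PRKS obeys the same bound as the fully greedy method, up to small sampling errors.

However, the argument in [5] asks every sample to reproduce the mean squared residual and the mean squared row norm. This is supported by Chebyshev's law of large numbers, and similar assumptions appear in later work [7]. For residuals the requirement can fail however large the sample is (Section 5.1).

Our proof does without it. The sampled squared residuals enter the estimate linearly, so only their expectation matters. The sampled row norms need only an upper bound, and the Z-test already enforces one. The deterministic ingredients are standard: Pythagoras' theorem and the comparison of a maximum with a weighted mean, both used in [5, 12]. Averaging the sampled residuals exactly is done for unscreened samples in [4], which is the closest earlier argument. What we add is the observation that these facts and the Z-test suffice for the theorem of [5].

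Section 2 recalls the method and the theorem. Section 3 contains the proof and explicit values of the sampling errors. Section 4 treats ridge regression, Section 5 gives examples, and Section 6 concludes.

## 2. The PRKS method and its convergence theorem

We take $m\ge3$, $n\ge2$ and an integer sample size $\beta=\eta m$ with $2\le\beta\le m$. Put

$$w_i=\|A_{(i)}\|_2^2,\qquad w(S)=\sum_{i\in S}w_i,\qquad \mu=\|A\|_F^2/m,$$

and number the rows so that $w_1\le\dots\le w_m$. The constants of [5] are

$$\gamma=\|A\|_F^2-w_1,\qquad \xi=\|A\|_F^2-w_2,\qquad \lambda=\|A\|_F^2\,\kappa(A)^{-2}=\lambda_{\min}(A^HA),$$

where $\kappa(A)=\|A\|_F\|A^\dagger\|_2$. A unit vector $\mathbf v$ with $A_{(2)}\mathbf v=0$ gives $\lambda\le\|A\mathbf v\|_2^2\le\xi\le\gamma$.

We write $\mathbf e_k=\mathbf x_k-\mathbf x$ for the error and $\mathbf r_k=\mathbf b-A\mathbf x_k$ for the residual, with entries $r_{k,i}$. The symbol $\mathbb E_k$ denotes expectation given everything that precedes the drawing of the sample at step $k$.

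**Algorithm 1. The PRKS method** [5, Algorithm 5].

**Input:** $A$, $\mathbf b$, $\mathbf x_0$, the sample size $\beta$ and a threshold $q>0$.

For $k=0,1,\dots$:

1. Draw a uniformly random set $U$ of $\beta$ row indices. Let $\bar\omega=w(U)/\beta$ and $s^2=\beta^{-1}\sum_{i\in U}(w_i-\bar\omega)^2$.
2. If $Z=\sqrt\beta\,(\bar\omega-\mu)/s<q$, accept the sample and put $\Omega_k=U$. Otherwise return to step 1.
3. Choose $i_k\in\Omega_k$ maximizing $|r_{k,i}|^2/w_i$, and apply (1.2).

Two degenerate cases need a convention. If $s=0$, we accept exactly when $\bar\omega\le\mu$. If all sampled residuals vanish, the iterate does not move, and we record as $i_k$ a sampled index other than $i_{k-1}$. Since (1.2) makes $r_{k,i_{k-1}}=0$, we then always have

$$i_k\ne i_{k-1}. \tag{2.1}$$

The assumptions on the samples in [5, (3.25)–(3.26)] are

$$\frac1\beta\sum_{i\in\Omega_j}|r_{j,i}|^2=(1\pm\varepsilon_j)\frac{\|\mathbf r_j\|_2^2}{m-1},\qquad
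\frac{w(\Omega_j)}{\beta}=(1\pm\widetilde\varepsilon_j)\frac{\|A\|_F^2-w_{i_{j-1}}}{m-1}, \tag{2.2}$$

with small nonnegative errors $\varepsilon_j,\widetilde\varepsilon_j$. We abbreviate

$$c_j=\frac{1-\varepsilon_j}{1+\widetilde\varepsilon_j}.$$

**Theorem 2.1** [5, Theorem 3.4]. *Under the assumptions (2.2), Algorithm 1 converges to $\mathbf x$ in expectation, and for suitable small $\varepsilon_{k-1},\widetilde\varepsilon_{k-1}\ge0$,*

$$\mathbb E_k\|\mathbf e_{k+1}\|_2^2\le\Big(1-\frac{c_k\lambda}{\gamma}\Big)\Big(1-\frac{c_{k-1}\lambda}{\xi}\Big)\|\mathbf e_{k-1}\|_2^2. \tag{2.3}$$

Two features of this statement deserve mention. The derivation in [5] evaluates $\mathbb E_k$ with the sample held fixed, so we shall prove (2.3) for each individual run. Also, the pair $\varepsilon_{k-1},\widetilde\varepsilon_{k-1}$ is introduced in [5] only by an assertion of existence. We show that one may take the larger of the errors at steps $k-1$ and $k$. The errors of step $k-1$ alone do not always suffice (Section 5.2).

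## 3. Convergence of the Kaczmarz method with simple sampling

Section 3.1 proves Theorem 2.1 under weaker hypotheses, and Section 3.2 verifies those hypotheses. Section 3.3 is a supplement on which the first two do not depend.

### 3.1. A short proof of the two-step bound

The step (1.2) subtracts from $\mathbf e_j$ its orthogonal projection onto $A_{(i_j)}^H$. Hence

$$\|\mathbf e_{j+1}\|_2^2=\|\mathbf e_j\|_2^2-\delta_j,\qquad \delta_j=\max_{i\in\Omega_j}\frac{|r_{j,i}|^2}{w_i}. \tag{3.1}$$

Let $\gamma_j=\gamma$ if $j\ge1$ and $i_{j-1}=1$, and let $\gamma_j=\xi$ otherwise. Thus $\|A\|_F^2-w_{i_{j-1}}\le\gamma_j$ for $j\ge1$. For given numbers $\varepsilon_j\in[0,1]$ and $\widetilde\varepsilon_j\ge0$, we replace (2.2) by the requirement that, almost surely,

$$\mathbb E_j\Big[\frac1\beta\sum_{i\in\Omega_j}|r_{j,i}|^2\Big]\ge(1-\varepsilon_j)\frac{\|\mathbf r_j\|_2^2}{m-1},\qquad
\frac{w(\Omega_j)}\beta\le(1+\widetilde\varepsilon_j)\frac{\gamma_j}{m-1}. \tag{3.2}$$

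Both conditions are one-sided, and the first concerns only an average.

**Theorem 3.1.** *Let the samples in Algorithm 1 be sets of size $\beta$ produced by any rule, random or not. Let $k\ge1$, and suppose that (3.2) holds for $j=k-1,k$. With $c^+=\max\{c_{k-1},c_k\}$ and $c^-=\min\{c_{k-1},c_k\}$,*

$$\mathbb E_{k-1}\|\mathbf e_{k+1}\|_2^2\le\Big(1-\frac{c^+\lambda}{\gamma}\Big)\Big(1-\frac{c^-\lambda}{\xi}\Big)\|\mathbf e_{k-1}\|_2^2. \tag{3.3}$$

*Proof.* Sum the inequalities $|r_{j,i}|^2\le w_i\delta_j$ over $i\in\Omega_j$ and take the expectation. By (3.2),

$$(1-\varepsilon_j)\|\mathbf r_j\|_2^2\le\frac{m-1}{\beta}\,\mathbb E_j\big[w(\Omega_j)\delta_j\big]\le(1+\widetilde\varepsilon_j)\,\gamma_j\,\mathbb E_j\delta_j .$$

Since $\|\mathbf r_j\|_2^2\ge\lambda\|\mathbf e_j\|_2^2$, identity (3.1) gives

$$\mathbb E_j\|\mathbf e_{j+1}\|_2^2\le\Big(1-\frac{c_j\lambda}{\gamma_j}\Big)\|\mathbf e_j\|_2^2, \tag{3.4}$$

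and the factor is nonnegative because $\lambda\le\xi$.

The value $\gamma_{k-1}$ is known before step $k-1$. If it equals $\xi$, use $\gamma_k\le\gamma$. Otherwise $i_{k-2}=1$, and (2.1) forces $\gamma_k=\xi$. Two applications of (3.4) therefore give either the product in (3.3) or the product with $c^+$ and $c^-$ exchanged. The first exceeds the second by $\lambda(c^+-c^-)(1/\xi-1/\gamma)\ge0$. $\square$

*Proof of Theorem 2.1.* Fix a run satisfying (2.2), and regard its samples as a deterministic rule. Then (3.2) holds and the expectations disappear. Condition (3.2) survives if we increase $\varepsilon_{k-1}$ to $\max\{\varepsilon_{k-1},\varepsilon_k\}$ and $\widetilde\varepsilon_{k-1}$ to $\max\{\widetilde\varepsilon_{k-1},\widetilde\varepsilon_k\}$. Now $c_{k-1}\le c_k$, so (3.3) is (2.3) for this run. Small errors keep the $c_j$ bounded away from zero, so (3.4) gives geometric convergence on every such run, and hence in expectation. $\square$

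**Remark 3.1.** The bound for the fully greedy method [5, Theorem 3.2] is a special case, and need not be proved first. For $j\ge1$, let $\Omega_j$ consist of all indices except $i_{j-1}$. Then $\beta=m-1$ and (3.2) holds with zero errors, so

$$\|\mathbf e_{k+1}\|_2^2\le(1-\lambda/\gamma)(1-\lambda/\xi)\|\mathbf e_{k-1}\|_2^2,\qquad k\ge2. \tag{3.5}$$

The case $k=1$, which is included in [5], is false (Section 5.3). The idea of gaining from (2.1) is taken from [5]; a more general multi-step argument appears in [10, Section 9].

### 3.2. Explicit sampling errors

The advantage of (3.2) over (2.2) is that it can be checked directly. For a uniformly random set $U$ of size $\beta$, let

$$\alpha=\min_{1\le i\le m}\mathbb P(U\text{ is accepted}\mid i\in U).$$

This number depends only on $\beta$, $q$ and the row norms.

**Theorem 3.2.** *Algorithm 1 satisfies (3.2) at every step, from every starting point, with*

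$$1-\varepsilon_j=\alpha\Big(1-\frac1m\Big),\qquad
1+\widetilde\varepsilon_j=\Big(1+\frac{q(w_m-w_1)}{2\mu\sqrt\beta}\Big)\Big(1+\frac1{m(m-2)}\Big).$$

*Consequently (3.3) holds for all $k\ge1$, with $c^+=c^-$ and with no assumption on the samples.*

*Proof.* We have $\mathbb P(i\in\Omega_j)\ge\mathbb P(i\in U,\ U\text{ is accepted})\ge\alpha\beta/m$ for each $i$. Linearity of expectation gives the first condition in (3.2).

Every accepted sample satisfies $\bar\omega\le\mu+qs/\sqrt\beta$, and numbers in $[w_1,w_m]$ have standard deviation $s\le(w_m-w_1)/2$. Moreover, $(m-1)w_2\le m\mu$ implies $\gamma_j\ge\xi\ge\mu m(m-2)/(m-1)$. These inequalities give the second condition. $\square$

**Remark 3.2.** Apart from terms of order $1/m$, the error $\varepsilon_j$ is a rejection probability of the Z-test, and $\widetilde\varepsilon_j$ bounds the relative excess that the test tolerates. Neither depends on the residual.

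### 3.3. Vanishing of the sampling errors

The error $\varepsilon_j$ in Theorem 3.2 is small when the test seldom rejects, whichever row is forced into the sample. The next result removes even this proviso. It estimates the chance that the sample meets a set of good rows, an idea used for submodular maximization in [8].

**Theorem 3.3.** *Suppose that $\theta=q^{-2}+\beta^{-1}<1$. Then*

$$\alpha\ge(1-\theta)\frac{\beta-1}{m-1}. \tag{3.6}$$

*Moreover, Algorithm 1 satisfies (3.4) for $j\ge1$, and (3.3) for $k\ge2$, with*

$$\varepsilon_j=0,\qquad \widetilde\varepsilon_j=\frac C\xi,\qquad C=\frac{(1-\eta)\,w_m}{\eta\,\alpha^2}. \tag{3.7}$$

*Proof.* Put $y_l=w_l-\mu$, $T=\sum_{l\in U}y_l$ and $V=\sum_{l\in U}y_l^2$. If all $y_l$ vanish then $\alpha=1$, so for (3.6) assume that they do not. Since $\beta s^2=V-T^2/\beta$, rejection implies $T^2\ge q^2(V-T^2/\beta)$, that is, $V\le\theta T^2$.

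Condition on $i\in U$, and write

$$Q=\sum_{l\ne i}y_l^2,\qquad p_1=\frac{\beta-1}{m-1},\qquad p_2=p_1\frac{\beta-2}{m-2}.$$

Using $\sum_{l\ne i}y_l=-y_i$ and $0\le p_2\le p_1$, we get

$$\mathbb E\,T^2=(1-2p_1+p_2)y_i^2+(p_1-p_2)Q\le y_i^2+p_1Q=\mathbb E\,V.$$

Hence $\mathbb E[V\mathbf 1_{\rm accepted}]\ge(1-\theta)\mathbb E\,V\ge(1-\theta)p_1(y_i^2+Q)$. As $V\le y_i^2+Q$, this proves (3.6).

Now drop the conditioning. Let $S$ be a set of $\ell\ge1$ indices and let $X=|U\cap S|$. Then

$$\mathbb P(X=0)\le(1-\eta)^\ell,\qquad \mathbb E[X\mathbf 1_{\rm accepted}]\ge\alpha\eta\ell,\qquad \mathbb E X^2\le\eta\ell\big(1+(\ell-1)\eta\big).$$

The Cauchy–Schwarz inequality gives $\mathbb P(X>0,\ U\text{ is accepted})\ge\alpha^2\eta\ell/(1+(\ell-1)\eta)$. Since $1+(\ell-1)\eta\le(1+\eta)^{\ell-1}$,

$$\frac{\mathbb P(\Omega_j\cap S=\emptyset)}{\mathbb P(\Omega_j\cap S\ne\emptyset)}
\le\frac{(1-\eta)^\ell\big(1+(\ell-1)\eta\big)}{\alpha^2\eta\ell}
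\le\frac{1-\eta}{\alpha^2\eta\ell}\le\frac{C}{w(S)}.$$

So $\Omega_j$ meets $S$ with probability at least $w(S)/(w(S)+C)$.

Given the past, apply this to $S_t=\{i:|r_{j,i}|^2>tw_i\}$ for $t\ge0$. These sets omit $i_{j-1}$, so $w(S_t)\le\gamma_j$. Therefore

$$\mathbb E_j\delta_j=\int_0^\infty\mathbb P(\Omega_j\cap S_t\ne\emptyset)\,dt\ge\int_0^\infty\frac{w(S_t)}{\gamma_j+C}\,dt=\frac{\|\mathbf r_j\|_2^2}{\gamma_j+C}.$$

As $\gamma_j+C\le(1+C/\xi)\gamma_j$, we obtain (3.4). The bound (3.3) follows as in Theorem 3.1. $\square$

**Remark 3.3.** For the value $q=1.96$ suggested in [5], we have $\theta<1$ for every $\beta\ge2$. For fixed $\eta$ and $q>1$, (3.6) keeps $\alpha$ away from zero as $m\to\infty$, and so $\widetilde\varepsilon_j=O(w_m/\|A\|_F^2)$. The sampling errors thus tend to zero whenever the share of the largest row in $\|A\|_F^2$ does.

## 4. Simple random sampling for ridge regression

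For ridge regression with parameter $\tau>0$, Algorithm 7 of [5] applies the same iteration, without the Z-test, to the positive definite matrix $B=AA^H+\tau I_m$. Theorem 3.1 allows any sampling rule, so it covers this method once $w_i,\gamma,\xi,\lambda$ are computed from $B$.

The derivation of (3.7) uses the test only through $\alpha$, which now equals $1$. Hence, with no assumption on the samples,

$$\mathbb E_{k-1}\|\mathbf e_{k+1}\|_2^2\le\Big(1-\frac{c\lambda}\gamma\Big)\Big(1-\frac{c\lambda}\xi\Big)\|\mathbf e_{k-1}\|_2^2,\qquad \frac1c=1+\frac{(1-\eta)w_m}{\eta\,\xi},\quad k\ge2.$$

This is an explicit counterpart of [5, Theorem 4.2]. It concerns the method with the exact row norms of $B$.

## 5. Examples

### 5.1. Sampled residuals need not concentrate

Let $A=I_m$, so that every sample is accepted, and suppose that $\mathbf r_j$ has exactly one nonzero entry. With probability $1-\eta$ the sample misses that entry, and then (2.2) forces $\varepsilon_j=1$. This happens for arbitrarily large $m$ and $\eta m$. In contrast, (3.2) holds with $\varepsilon_j=1/m$.

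### 5.2. The two-step bound is attained

Let $n\ge4$ and $q\ge1$, let $\beta$ be even, and let $\mathbf u_1,\dots,\mathbf u_n$ be the coordinate vectors. The first row of $A$ is $\mathbf u_1^T$. For each $l=1,\dots,n$ there is also a group $G_l$ of $\beta$ rows, half equal to $\sqrt2\,\mathbf u_l^T$ and half equal to $2\mathbf u_l^T$. Then

$$m=n\beta+1,\qquad \lambda=3\beta,\qquad \gamma=3n\beta,\qquad \xi=\gamma-1,\qquad \mu=3-2/m.$$

Fix $\varepsilon\in(0,1)$, put $h=(1-\varepsilon)/n$, and start from

$$\mathbf e_0=\big(1,\ \sqrt h,\ \sqrt{h(1-h)},\ 1-h,\ 0,\dots,0\big)^T.$$

Let $\Omega_0$ be $G_2$ with one of its longer rows replaced by row 1, and let $\Omega_1=G_2$ and $\Omega_2=G_3$. The first sample has mean below $\mu$, and the other two have $Z=2\sqrt\beta/m<1$. So this run has positive probability. Break ties in favor of shorter rows.

The three steps annihilate the first three coordinates in turn, with $i_0=1$ and $w_{i_1}=2$. Thus

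$$\|\mathbf e_1\|_2^2=1,\qquad \|\mathbf e_2\|_2^2=1-h,\qquad \|\mathbf e_3\|_2^2=(1-h)^2.$$

The relations (2.2) hold with $\varepsilon_1=\varepsilon_2=\varepsilon$, $\widetilde\varepsilon_1=0$ and $\widetilde\varepsilon_2=1/\xi$, all of which can be made arbitrarily small. We have $c_1>c_2$ and $c_1\lambda/\gamma=c_2\lambda/\xi=h$. So (3.3) is an equality for this run at $k=2$.

If instead the errors of step 1 are inserted into (2.3) without enlargement, its right-hand side is

$$\Big(1-h\frac\xi\gamma\Big)\Big(1-h\frac\gamma\xi\Big)<(1-h)^2=\|\mathbf e_3\|_2^2 .$$

That stricter reading of Theorem 2.1, with the samples held fixed, is therefore false.

### 5.3. The first two greedy steps

Let $A=I_m$ and $\mathbf e_0=(1,\dots,1)^T$, so that $\lambda=1$ and $\gamma=\xi=m-1$. The fully greedy method gives

$$\frac{\|\mathbf e_2\|_2^2}{\|\mathbf e_0\|_2^2}=\frac{m-2}m>\Big(1-\frac1{m-1}\Big)^2.$$

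Hence the restriction $k\ge2$ in (3.5) is necessary.

## 6. Concluding remarks

The convergence theorem for PRKS comes from summing $|r_{j,i}|^2\le w_i\delta_j$ over the sample. Linearity of expectation handles the left side, and the Z-test bounds the right side. This removes the law of large numbers, the normal model for the population, and the preliminary analysis of the fully greedy method. The resulting bound (3.3) is attained. We do not claim that the explicit sampling errors in Theorems 3.2 and 3.3 are optimal.
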